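\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\frob}[1]{\|#1\|_{\mathrm F}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\ov}{\mathrm{Ov}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The cost of backtracking in network embeddings\\ with many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

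\begin{document}
\maketitle

\begin{abstract}
DeepWalk and node2vec represent a network through the co-occurrences of its nodes along random walks. Barot, Bhamidi and Dhara argued that walks which backtrack less find communities more easily, but they could only compare sufficient conditions.

We quantify the cost of backtracking in the planted partition model with $n^\chi$ communities, $1/2<\chi<1$. The average degree $d$ is superpolylogarithmic and subpolynomial in $n$, and the signal strength is $d^{-\theta}$ with $1/2<\theta<1$. For backtracking parameter $n^{-\gamma}$, the critical exponent is
\[
\theta_*=\min\Big\{\chi,\ \frac34,\ \frac{2\gamma+1-\chi}{2\gamma+2-2\chi}\Big\}.
\]
If $\theta<\theta_*$, and either $\chi\ge2/3$ or $\gamma\ge\chi/4$, then spectral clustering of the clipped positive PMI matrix recovers almost all labels for a suitable window and shift. If $\theta>\theta_*$, then with or without clipping, asymptotically at least half of the squared norm of the embedding is variation within communities. This holds for all windows up to $\log n$ and all shifts $b\ge2$, apart from two tunings that we describe. Outside those tunings, DeepWalk cannot pass the Kesten--Stigum bound $\theta=1/2$, while non-backtracking node2vec has threshold $\min\{\chi,3/4\}$. The latter matches the conjectured computational threshold up to $n^{3/4}$ communities and falls short of it beyond, because short cycles allow a non-backtracking walk to turn around. The proofs use a bound on co-occurrences that is uniform over pairs of nodes and allows growing walk lengths.
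\end{abstract}

\section{Introduction}

A network embedding assigns a vector to each node, so that Euclidean methods such as $k$-means can be applied to a graph. DeepWalk \cite{PAS} and node2vec \cite{GL} obtain these vectors from the frequencies with which two nodes appear close together in a random walk. Their matrix versions \cite{LG,Qiu} form the pointwise mutual information (PMI) of these co-occurrences, shift it, discard the negative entries and compute a low-rank factorization. The two algorithms use different walks. DeepWalk uses the simple random walk, while node2vec can give a weight $\alpha<1$ to the step that returns to the previous node.

Barot, Bhamidi and Dhara \cite{BBD} studied the role of $\alpha$ in the stochastic block model (SBM). With the number of communities and the window fixed, their guarantee for node2vec with $\alpha=O(1/n)$ covers sparser graphs than their guarantee for DeepWalk. They traced the difference to walks that retrace their own steps. A gap between two sufficient conditions does not separate the algorithms, however, and so the following question remains.
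\begin{quote}
\emph{How weak a community structure can a random walk embedding recover when its window and shift are chosen freely? How does the answer depend on $\alpha$, and does forbidding backtracks make the embedding optimal?}
\end{quote}

We study this question when there are $K=n^\chi\gg\sqrt n$ communities. Let $d$ be the average degree, and let $\lambda=d^{-\theta}$ be, roughly, the fraction of edges inside communities. The Kesten--Stigum bound $d\lambda^2=1$ is then $\theta=1/2$. Chin, Mossel, Sohn and Wein \cite{CMSW} discovered that efficient algorithms can pass this bound when $\chi>1/2$, and they proposed $\theta=\chi$ as the computational threshold. Carpentier, Giraud and Verzelen \cite{CGV1,CGV2} supported this with a low-degree lower bound and with algorithms that count motifs. There is thus a whole interval of exponents in which embeddings may differ. Let $\alpha=n^{-\gamma}$ and $\log\log n\ll\log d\ll\log n$, and let $\theta_*$ be as in the abstract. We prove the following.
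\begin{enumerate}
\item[(R1)] If $\theta<\theta_*$, and either $\chi\ge2/3$ or $\gamma\ge\chi/4$, then for a suitable window and shift, the embedding obtained from the clipped positive PMI matrix recovers all but $o(n)$ labels (Theorem~\ref{thm:pos}).
\item[(R2)] If $\theta>\theta_*$, then the communities explain at most about half of the embedding, with or without clipping, and approximate $k$-means can misclassify a positive fraction of the nodes (Theorem~\ref{thm:neg}). This covers all windows up to $\log n$ and all shifts $b\ge2$, with two exceptions: the shift erases nearly the whole matrix, or $\gamma>0$ and the shift is within a factor $n^{o(1)}$ of the contribution of a single path.
\end{enumerate}
Subject to these exceptions, there are two consequences. First, DeepWalk stops at the Kesten--Stigum bound, and so does node2vec with any constant $\alpha\in(0,1]$. Second, lowering $\alpha$ stops helping at $\alpha=K/n$. Even the strictly non-backtracking walk has threshold $\min\{\chi,3/4\}$, so for $K\gg n^{3/4}$ it meets a new barrier at $d\lambda^{4/3}\approx1$. This contrasts with the case of finitely many communities, where non-backtracking spectral methods reach the conjectured computational threshold \cite{Krz,BLM}.

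Besides \cite{BBD}, the closest works on embeddings are the consistency theorems of Zhang and Tang \cite{ZT} and of Davison, Morgan and Ward \cite{DMW}, and the linearized analysis of Kojaku, Radicchi, Ahn and Fortunato \cite{KRAF}. None of them goes below the Kesten--Stigum bound. The idea that path counts can do so is from \cite{CMSW,CGV1}, and is related to the log-density method of \cite{BCCFV}. Distance matrices, which appear below as the noise, were used for community detection in \cite{SM,ABRS}. Our contributions are the exponent $\theta_*$, the converse (R2), and the analysis that shows (R1) reaches it.

\paragraph*{Organization.}
Section~\ref{sec:setup} defines the model and the algorithms, and Section~\ref{sec:main} states the results. Section~\ref{sec:paths} contains the path counting estimates. Sections~\ref{sec:pos} and~\ref{sec:neg} prove (R1) and (R2). Two deterministic lemmas are in Appendix~\ref{app}.

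\section{Problem Setup}\label{sec:setup}

\paragraph*{Notation.}
For a matrix $X$, we write $|X|$ for the sum of its entries, and $\|X\|$, $\frob X$, $\|X\|_*$ for its operator, Frobenius and nuclear norms. Its $K$-th largest singular value is $\sigma_K(X)$. The entrywise product is $\circ$, and $\J$ is the all-ones matrix. We write $X\lesssim Y$ if $X\le n^{o(1)}Y$. The symbol $d^{o(\ell)}$ means $d^{\epsilon_n\ell}$ with $\epsilon_n\to0$. All such terms are deterministic and uniform in nodes and lengths. An event holds \emph{with high probability} (whp) if its probability tends to one, and \emph{with very high probability} (wvhp) if its probability is $1-O(n^{-a})$ for every fixed $a$. A \emph{path} is a walk with distinct nodes. The \emph{trace} of a walk is the graph formed by its edges. A \emph{backtrack} of $(i_0,\dots,i_t)$ is an index $a$ with $i_{a-1}=i_{a+1}$.

\subsection{Stochastic Block Model}
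The set $[n]$ is divided into $K$ communities of size $m=n/K$, with membership matrix $\Theta\in\{0,1\}^{n\times K}$. We write $i\sim j$ if $i$ and $j$ are in the same community. Put $U=\Theta/\sqrt m$ and $\Pi=UU^T$. The graph $G$ has adjacency matrix $A$, degrees $d_i$ and no self-loops. Its edges appear independently, with probabilities given by
\[
P=q\J+\nu\Pi,\qquad \nu=d\lambda,\qquad q=(d-\nu)/n .
\]
The rows of $P$ sum to $d$, and for $r\ge1$,
\begin{equation}\label{eq:Pr}
(P^r)_{ij}\le d^r/n+\nu^r/m,\qquad \tr P^r\le d^r+K\nu^r .
\end{equation}
For an estimate $\hat\Theta$, let $\err(\hat\Theta,\Theta)$ be the fraction of misclassified nodes, minimized over relabelings.

\subsection{DeepWalk and node2vec}
The walk starts on a uniform directed edge. At each step it gives weight $\alpha\in[0,1]$ to the previous node and weight $1$ to every other neighbor. This is node2vec with in-out parameter $1$, and $\alpha=1$ is DeepWalk. Fix a window $1\le t_L\le t_U\le\log n$ and a walk length $l>t_U$. Let $w_t$ be proportional to $l-t$ on the window, with $\sum_tw_t=1$, so that $w_t\ge t_U^{-2}$. As in \cite{BBD}, we let the number of walks tend to infinity. The ratio of the co-occurrence frequency of $(i,j)$ to the product of its marginals then converges to
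\begin{equation}\label{eq:R}
R_{ij}=\frac{|A|}{d_id_j}\sum_{t=t_L}^{t_U}w_t
\sum_{\substack{\text{walks }(i_0,\dots,i_t)\text{ in }G\\ i_0=i,\ i_t=j}}
\frac{\alpha^{\#\text{backtracks}}}{\prod_{a=1}^{t-1}(d_{i_a}-1+\alpha)},
\end{equation}
with $0^0=1$. For a shift $b\ge2$ (the number of negative samples) and a clipping level $c\in[1,\infty]$, the \emph{$M$-matrix} is
\[
M_{ij}=\min\big\{c,\ \log\max\{R_{ij}/b,\,1\}\big\}.
\]
We set $M=0$ if some degree is less than $2$. The matrix $M$ is symmetric. Since $R_{ij}\le n^2$, its entries lie in $[0,2\log n]$. For $c=\infty$ it is the shifted positive PMI matrix of \cite{LG}, which is the matrix factorized by NetMF \cite{Qiu}. (The analysis in \cite{BBD} also keeps the negative entries.) Finite $c$ gives a saturating nonlinearity, in the spirit of the thresholding in \cite{CM}.

The following assumption is in force throughout.
\begin{assumption}\label{ass}
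The constants $\chi,\theta\in(1/2,1)$ and $\gamma\in[0,\infty]$ are fixed, and
\[
K=n^{\chi+o(1)},\qquad \lambda=d^{-\theta},\qquad \frac{\log(1/\alpha)}{\log n}\to\gamma,\qquad \log\log n\ll\log d\ll\log n .
\]
\end{assumption}
The non-backtracking walk, $\alpha=0$, has $\gamma=\infty$.

\subsection{Spectral recovery using $M$-matrix}
\begin{algo}\label{algo}\leavevmode
\begin{enumerate}
\item[(S1)] Let the columns of $V\in\mathbb R^{n\times K}$ be orthonormal eigenvectors of $M$ for its $K$ eigenvalues of largest absolute value.
\item[(S2)] Output a partition $\hat\Theta$ of the rows of $V$ into at most $K$ groups whose $k$-means cost is at most $\varrho$ times the minimum. We call $\hat\Theta$ a \emph{$\varrho$-approximate solution}.
\end{enumerate}
\end{algo}
We measure the quality of the embedding by its \emph{overlap}
\[
\ov=\frob{U^TV}^2/K\in[0,1].
\]
The true partition has $k$-means cost $K(1-\ov)$, and every partition has cost at most $K$.

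\section{Main results}\label{sec:main}
Define the critical exponent and the \emph{effective backtracking parameter} by
\[
\theta_*=\min\Big\{\chi,\ \frac34,\ \frac{2\gamma+1-\chi}{2\gamma+2-2\chi}\Big\},\qquad \ab=\max\{\alpha,1/m\},
\]
where the last fraction is $1$ if $\gamma=\infty$. Let $t_0=\log m/\log\nu$. This is roughly the diameter of a community, and $d^{t_0}=m^{1/(1-\theta)}$. Comparing exponents shows that $\theta<\theta_*$ exactly when both of
\begin{equation}\label{eq:two}
d^{t_0}<n,\qquad \ab^2d^{t_0}<m^2
\end{equation}
hold by a polynomial factor in $n$. Likewise, $\theta>\theta_*$ exactly when one of them fails by a polynomial factor.

\subsection{Results on recovery}
\begin{thm}\label{thm:pos}
Let $\theta<\theta_*$, and suppose that $\chi\ge2/3$ or $\gamma\ge\chi/4$. Fix $c\in[1,\infty)$ and $\varrho\ge1$. There are $t$ and $b\ge2$, depending only on $n,K,d,\lambda,\alpha$, such that the following holds whp for $t_L=t_U=t$. We have $\ov=1-o(1)$, and every $\varrho$-approximate solution satisfies $\err(\hat\Theta,\Theta)=o(1)$.
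\end{thm}
For $\alpha=O(1/n)$ the side condition holds automatically, and $\theta_*=\min\{\chi,3/4\}$.

\subsection{Results on failure}
Put $h=bd^{t_L}/n$. Up to the weight $w_{t_L}$, this is the number of paths of length $t_L$ that a pair needs in order to survive the shift.
\begin{thm}\label{thm:neg}
Let $\theta>\theta_*$, and fix $c\in[1,\infty]$ and $\eps>0$. Suppose that the window and the shift $b\ge2$ satisfy one of the following:
\begin{enumerate}
\item[(a)] $h\le n^{-\eps}$;
\item[(b)] $n^{\eps}\le h\le\ab\,d^{t_L/2}n^{-\eps}$;
\item[(c)] $\gamma=0$ and $h\le d^{t_L/2}n^{-\eps}$.
\end{enumerate}
Then whp $\ov\le1/2+o(1)$, and some $3$-approximate solution satisfies $\err(\hat\Theta,\Theta)\ge1/150$.
\end{thm}

\begin{rem}[What is not covered]
Two tunings are left out of Theorem~\ref{thm:neg}. In the first, $h\ge n^\eps$ exceeds the upper bound in (b). By Lemma~\ref{lem:support}, each row of $M$ then has at most $n^{2\eps+o(1)}$ nonzero entries. In the second, $\gamma>0$ and $n^{-\eps}<h<n^{\eps}$. In both cases $\eps$ can be taken arbitrarily small. The theorem concerns the cluster geometry of $V$, and it does not say that $V$ carries no information about the labels. On the recovery side, we do not prove that $\theta_*$ is attained without clipping, or when $\chi<2/3$ and $0<\gamma<\chi/4$.
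\end{rem}

\begin{rem}[Effect of backtracking]
Two nodes of a community are joined by about $\nu^t/m$ paths of length $t$ inside it. These stand out for $t$ slightly larger than $t_0$, provided that $d^{t_0}<n$. Now take two nodes at distance $s<t$. A walk can join them, continue for $(t-s)/2$ steps, turn around and come back. It turns either by one backtrack, at cost $\alpha$, or by going around a short cycle, and roughly a fraction $1/m$ of the nodes lie on such cycles. These walks have total weight about $\ab d^{(t-s)/2}$. So $M$ also contains the pairs at distance $s$ whenever $d^s$ is below roughly $\ab^2d^{t_0}$. This noise has eigenvalues of order $d^{s/2}$, while a community has eigenvalue of order $m$. Comparing the two gives the second inequality in \eqref{eq:two}.
\end{rem}

\begin{rem}[Two comparisons]\label{rem:comp}
Let $c<\infty$. If $0<\theta<1/2$, then $t_L=t_U=1$ and $b=2$ give $M=cA$ whp, and ordinary spectral clustering succeeds because $\nu\gg\|A-P\|$. So the value $\theta_*=1/2$ for DeepWalk is attained. At the other extreme, suppose that the sum in \eqref{eq:R} is restricted to paths. Then for every $\theta<\chi$, a suitable $t$ and $b$ give $M=c(\Theta\Theta^T-I)$ whp, as we show at the end of Section~\ref{sec:pos}. The barrier at $3/4$ is therefore caused by walks that intersect themselves.
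\end{rem}

\paragraph*{Proof outline.}
We write a walk as a path with loops attached, and we count paths and loops separately. For Theorem~\ref{thm:pos}, this shows that $M$ is a block matrix plus a sum of non-backtracking walk matrices, up to a small error. For Theorem~\ref{thm:neg}, the shift may cut through the values of $R$ in an arbitrary way, and we have no such formula. Instead we bound $\sigma_K(M)$ from below by testing $M$ against a power of the random walk matrix. We then show, using the Efron--Stein inequality, that most singular values of $U^TMU$ are much smaller.

\section{Path counting for DeepWalk and node2vec}\label{sec:paths}
Let $N_s(i,j)$ count the paths of length $s$ from $i$ to $j$ in $G$, and let $N_s(I,J)$ be its sum over $I\times J$. Let $A^{(s)}_{ij}$ count the non-backtracking walks of length $s$ from $i$ to $j$. Let $W_t(i,j)$ be the sum of $\alpha^{\#\text{backtracks}}$ over all walks of length $t$ from $i$ to $j$. Put $T=\lfloor3\log_dn\rfloor$ and $L=\log^4n$. By Assumption~\ref{ass}, $L^{O(\ell)}=d^{o(\ell)}$, and $d^{o(\ell)}=n^{o(1)}$ for $\ell\le T$.

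\subsection{Concentration tools}
By the Chernoff bound, wvhp $|d_i-d|\le d^{2/3}$ for all $i$. On this event,
\begin{equation}\label{eq:RW}
R_{ij}=(1+o(1))\,n\sum_tw_t\,d^{-t}W_t(i,j).
\end{equation}
Suppose that a symmetric matrix $X$ has independent centered entries bounded by $1$, and that the variances in each row sum to at most $d$. Then $\Prob(\|X\|\ge C\sqrt d+u)\le ne^{-u^2/C}$ for a universal constant $C$ \cite[Corollary 3.12 and Remark 3.13]{BvH}. Since $\nu\le\sqrt d$, it follows that wvhp
\begin{equation}\label{eq:norm}
\|A-q\J\|=O(\sqrt d).
\end{equation}
The matrix $\mathcal A=(A_{ij}/\sqrt{d_id_j})$ has norm $1$, and $\psi=(\sqrt{d_i/|A|})_i$ is a unit eigenvector with eigenvalue $1$. By \eqref{eq:norm}, $\sigma_2(\mathcal A)\le C_0/\sqrt d$ for a constant $C_0$. Hence, for $t\le\log n$,
\begin{equation}\label{eq:spec}
\|\mathcal A^t-\psi\psi^T\|\le(C_0/\sqrt d)^t,\qquad
W_t(i,j)\le(A^t)_{ij}\le(1+o(1))\big(d^t/n+(C_0\sqrt d)^t\big).
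\end{equation}
For $t>T$ the last bound is $(1+o(1))d^t/n$.

Write $\E_H$ for expectation given $H\subset G$. Part (a) of the next lemma is the moment argument of Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}, restricted to a decreasing event.

\begin{lem}\label{lem:tails}
Consider a family of walks of length at most $T$ in the complete graph, and let $X$ count those contained in $G$. Let $k=\lceil\log^3n\rceil$.
\begin{enumerate}
\item[(a)] Let $\mathcal D$ be a class of graphs that is closed under deleting edges. Suppose that $\E_HX\le y$ whenever $H\in\mathcal D$ is a union of fewer than $k$ traces from the family. Then wvhp either $G\notin\mathcal D$ or $X\le(1+1/\log n)y$.
\item[(b)] Suppose that, given that any one member lies in $G$, the expected number of members in $G$ sharing an edge with it is at most $\E X/\log^2n$. Then wvhp $X\ge\E X/2$.
\end{enumerate}
\end{lem}
\begin{proof}
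The variable $X^k\ind\{G\in\mathcal D\}$ is at most the number of $k$-tuples of members in $G$ whose union is in $\mathcal D$. Summing out the members one at a time, starting from the last, bounds its expectation by $y^k$. Markov's inequality gives (a). Part (b) follows from Janson's inequality $\Prob(X\le\E X/2)\le\exp(-(\E X)^2/8\bar\Delta)$ \cite[Theorem 2.14]{JLR}. Here $\bar\Delta$ is the expected number of ordered pairs of members in $G$, equal or not, that share an edge.
\end{proof}
The graphs $H$ in (a), together with any prescribed endpoints, have at most $L$ nodes.

\subsection{Bounding the number of paths}
\begin{defn}
A \emph{route} is a sequence of moves, each of which is either an edge, of length $1$, or a \emph{jump} between nodes $u\sim v$ (possibly equal), of length $t_0$. Let $\delta(I,J)$ be the least length of a route from $I$ to $J$. Let $\delta'(I,J)$ be the least length of such a route with at least one jump. Thus $\delta=\min\{\dist,\delta'\}$.
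\end{defn}

\begin{prop}\label{prop:paths}
The following bounds hold wvhp for all $1\le s\le T$, all $i\ne j$, all communities $\cC$, and all $I\neq\cC$ that are single nodes or communities:
\begin{align}
N_s(i,j)&\le(1+o(1))d^s/n+n^{o(1)}+d^{o(1)}\nu^{s-1}/m+2\cdot\ind\{i\sim j\}\,\nu^s/m,\label{eq:N1}\\
N_s(i,j)&\le(1+o(1))d^s/n+n^{o(1)}\big(1+\nu^{s-\delta'(i,j)}\big),\label{eq:N2}\\
N_s(I,\cC)&\lesssim|I|d^s/K+\nu^{s-\delta(I,\cC)},\qquad N_s(\cC,\cC)\le2m(d^s/K+\nu^s).\label{eq:N3}
\end{align}
\end{prop}
\begin{proof}
We apply Lemma~\ref{lem:tails}(a). A path has distinct edges, so
\[
\E_HN_s(I,J)\le\ind_I^T(q\J+\nu\Pi+A_H)^s\ind_J,
\]
where $A_H$ is the adjacency matrix of $H$. Expand the power into words. The three letters are symmetric and nonnegative, with row sums at most $d-\nu$, $\nu$ and $L$. If a word contains $q\J$, then its entries are at most the product of these row sums divided by $n$. If it contains $\nu\Pi$, the same holds with $m$ in place of $n$.

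The words containing $q\J$ therefore contribute at most $|I||J|(d+L)^s/n=(1+o(1))|I||J|d^s/n$. The entries of $A_H^s$ are at most $L^s$, and those of $(\nu\Pi)^s$ are $\ind\{i\sim j\}\nu^s/m$. The remaining words contribute at most $((\nu+L)^s-\nu^s)/m\le2sL\nu^{s-1}/m$ to an entry. This proves \eqref{eq:N1}. The bound on $N_s(\cC,\cC)$ follows because the rows of $(\nu\Pi+A_H)^s$ sum to at most $(\nu+L)^s$.

For the other two bounds, take a word without $q\J$ that has $a$ letters $A_H$. Merge consecutive copies of $\Pi$. Delete a copy next to $\ind_I$ or $\ind_J$ when that set is a community. Suppose that $x$ copies remain. The contribution of the word is then $\nu^{s-a}m^{-x}=\nu^{s-a-xt_0}$ times the number of routes in $H$ from $I$ to $J$ with this sequence of moves. There are at most $L^{s+1}\lesssim1$ such routes, since each of their nodes lies on an edge of $H$ or is a prescribed endpoint. Each has length $a+xt_0$.

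Consequently, if $\delta(I,J)\ge r$ in $H$, these words contribute $\lesssim\nu^{s-r}$ in total. If $\delta'(i,j)\ge r$ in $H$, the same holds for the words other than $A_H^s$. Both conditions are preserved under deleting edges. A union bound over the integers $0\le r\le s$ completes the proof, because $\nu\lesssim1$, and $N_s(I,J)=0$ when $\delta(I,J)>s$.
\end{proof}

Let $\cB_r(u)=\{v:\delta(u,v)\le r\}$.
\begin{lem}\label{lem:balls}
Wvhp, for all $0\le r\le T$, all nodes $u$ and all communities $\cC$,
\begin{gather}
\#\{v:\delta'(u,v)\le r\}\lesssim md^{r-t_0},\qquad|\cB_r(u)|\lesssim d^r,\qquad\|\Theta^T\ind_{\cB_r(u)}\|^2\lesssim d^r+d^{2r}/K,\label{eq:ball}\\
\sum_{\cC'\ne\cC}\Big(\sum_{s\le r}N_s(\cC,\cC')\Big)^2\lesssim md^r+m^2d^{2r}/K.\label{eq:cc}
\end{gather}
\end{lem}
\begin{proof}
There are $\lesssim m^xd^{r-xt_0}$ routes from $u$ with $x$ jumps and length at most $r$. Since $d^{t_0}\ge m^2$, the first two bounds follow. The nodes with $\delta'(u,v)\le r$ contribute $\lesssim m\cdot md^{r-t_0}\le d^r$ to the third bound. Now let $I$ be a node or a community. There are $\lesssim|I|d^a$ communities $\cC'$ with $\delta(I,\cC')\le a$. By \eqref{eq:N3} and $\nu^2\le d$,
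\[
\sum_{\cC'\ne I}\Big(\sum_{s\le r}N_s(I,\cC')\Big)^2\lesssim\frac{|I|^2d^{2r}}K+\sum_{a=0}^{\lceil r\rceil}|I|d^a\nu^{2(r-a)}\lesssim\frac{|I|^2d^{2r}}K+|I|d^r .
\]
This gives the third bound and \eqref{eq:cc}.
\end{proof}

\subsection{Bounding the number of loops}
Let $H$ have at most $L$ nodes, and consider a walk between two given nodes of $H$. Call its edges outside $H$ \emph{new}. After the nodes of $H$ are identified to a single point, the new edges form a connected multigraph. We call the cycle rank of this multigraph the \emph{rank} of the walk.

\begin{lem}\label{lem:ears}
Let $t\le T$ and $x\ge1$. Consider the walks of length $t$ and rank $x$ between two given nodes of $H$ that have at most $f$ new edges and make at most $\ell$ steps along them. Under $\E_H$, the expected number of these in $G$ is at most $d^{o(t)}(d^{\ell/2}m^{-x}+d^f/n)$.
\end{lem}
\begin{proof}
Fix the visits of the walk to nodes of $H$ and the coincidences among its other nodes. There are at most $(L+t)^t=d^{o(t)}$ ways to do so. Every $2$-edge-connected multigraph has an ear decomposition. Hence the multigraph of the walk can be built from the point by adding its $a$ bridges as pendant edges, and its other edges as $x$ ears of lengths $r_1,\dots,r_x$. The walk crosses each bridge at least twice, so $2a+\sum r_k\le\ell$. Also $a+\sum r_k\le f$. Sum over the nodes outside $H$ in the reverse order of this construction. By \eqref{eq:Pr} and $\nu\le\sqrt d$, the result is at most
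\[
d^a\prod_{k=1}^x\big(d^{r_k}/n+d^{r_k/2}/m\big)\le d^{\ell/2}m^{-x}+2^xd^f/n.\qedhere
\]
\end{proof}

For $\ell\ge3$, let $k_\ell\in\{3,4\}$ have the parity of $\ell$, and define
\[
\kappa_0(\ell)=d^{(\ell-k_\ell)/2}\,\nu^{k_\ell}/m,\qquad\kappa(\ell)=\kappa_0(\ell)+\alpha d^{\ell/2}\ind\{\ell\text{ even}\}.
\]
The two terms of $\kappa$ correspond to the two ways of turning around. We have $\kappa(\ell+2)=d\kappa(\ell)$ and $\kappa_0(\ell+1)\ge\nu\kappa_0(\ell)$. Also $d^{\ell/2-2}/m\le\kappa_0(\ell)\le d^{\ell/2}/m$.

\begin{lem}\label{lem:loops}
Let $3\le\ell\le T$, and let $v$ be a node of $H$. Under $\E_H$, the expected number of non-backtracking walks of length $\ell$ from $v$ to $v$ with at most $f$ new edges is at most
\[
d^{o(\ell)}(1+d^f/n)+d^{o(1)}\kappa_0(\ell).
\]
If only walks that use an edge of $H$ are counted, then the last term can be divided by $\nu$. In particular, wvhp, for all $v$ and $3\le\ell\le T$,
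\begin{equation}\label{eq:loop}
A^{(\ell)}_{vv}\le d^{o(\ell)}(1+d^\ell/n)+d^{o(1)}\kappa_0(\ell).
\end{equation}
\end{lem}
\begin{proof}
Every node of the walk outside $H$ has degree at least two in the trace. So a walk of rank $0$ has no new edges, and there are at most $L^\ell$ such walks. Walks of rank at least $2$ are covered by Lemma~\ref{lem:ears}, since $d^{o(\ell)}d^{\ell/2}/m^2\le\kappa_0(\ell)/\nu$.

For rank $1$, the multigraph is a cycle of length $k$, joined to the point by a stem of length $a\ge0$. Here $2a+k\le\ell$ and $a+k\le f$, and $k\ge3$ if $a\ge1$. The expected number of such sets of new edges is at most $L^2d^a(d^k/n+\nu^k/m)$. Given the set, every step from a node of degree two outside $H$ is forced, and there are at least $2a+k-3$ such steps. So the set supports at most $(2L)^{\ell-2a-k+3}$ walks. The terms with $d^k/n$ sum to at most $d^{o(\ell)}d^f/n$. For the others, $a\le(\ell-k_\ell)/2$ and $\nu^2\le d$ give
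\[
(2L)^{\ell-2a-k}d^a\nu^k/m\le(2L/\nu)^{\ell-2a-k}\kappa_0(\ell).
\]
If the walk uses an edge of $H$, then $\ell-2a-k\ge1$. Summing over $a$ and $k$ proves both bounds, and Lemma~\ref{lem:tails}(a) gives \eqref{eq:loop}.
\end{proof}

\subsection{Bounds on co-occurrences}
By loop erasure, a walk of length $t$ is a path of some length $s$ with a closed walk inserted at each node. The lengths of the closed walks sum to $t-s$, and they can be chosen in $\binom ts\le t^{t-s}$ ways. Let
\[
F(\ell)=\max\{1,\ \ab d^{\ell/2},\ d^\ell/n\}.
\]
By \eqref{eq:spec} and \eqref{eq:loop}, $W_\ell(v,v)\le A^{(\ell)}_{vv}+\alpha(A^\ell)_{vv}\le d^{o(\ell)}F(\ell)$. The function $\log F$ is convex and vanishes at $0$, so $F(\ell)F(\ell')\le F(\ell+\ell')$. Therefore wvhp, for $t\le T$ and every path $\pi$ of length $s$ in $G$,
\begin{equation}\label{eq:erase}
\text{the walks of length $t$ with loop erasure $\pi$ have total weight at most }d^{o(t-s)}F(t-s).
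\end{equation}

\begin{prop}\label{prop:heat}
Wvhp, for all $t\le T$ and all $i,j$, with $\delta=\delta(i,j)$ and $\delta'=\delta'(i,j)$,
\[
W_t(i,j)\le(1+o(1))\frac{d^t}n+n^{o(1)}\Big(1+\nu^{t-\delta'}+\ab\,d^{(t-\delta)/2}+\frac{d^{t-\delta}}n\Big).
\]
\end{prop}
\begin{proof}
Sum \eqref{eq:erase} over $\pi$, using \eqref{eq:N2}. If $i=j$, the only path is the trivial one. The terms $(1+o(1))d^s/n$ contribute $(1+o(1))d^t/n$, because $\sum_{\ell=1}^Td^{o(\ell)}F(\ell)d^{-\ell}=o(1)$. Only lengths $s\ge\delta$ occur, and for these $1+\nu^{s-\delta'}\le2d^{(s-\delta)/2}$. Multiplying $1+\nu^{s-\delta'}$ by each of the three terms in $F(t-s)$ gives the rest.
\end{proof}

\begin{prop}\label{prop:lower}
Fix $\eps>0$. The following hold wvhp for $t\le T$.
\begin{enumerate}
\item[(a)] If $i\sim j$, $i\ne j$ and $\nu^t/m\ge n^\eps$, then $N_t(i,j)\ge\nu^t/(3m)$.
\item[(b)] Let $i,j$ be joined by a path of length $s\ge1$, and let $\ell=t-s\ge3$. If $\ell$ is even, then $W_t(i,j)\ge\alpha d^{\ell/2}/2$. If $\kappa(\ell)\ge n^\eps$, then $W_t(i,j)\ge\kappa(\ell)/5$.
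\end{enumerate}
\end{prop}
\begin{proof}
(a) Count the paths inside the community, where the edge probability is $p\ge\nu/m$. Their mean number is $(1-o(1))(mp)^t/m$. Given one of them, the expansion into words from Proposition~\ref{prop:paths} bounds the expected number that share an edge with it by
\[
1+\big((mp+2)^t-(mp)^t\big)/m=1+O(t/\nu)\,(mp)^t/m .
\]
Apply Lemma~\ref{lem:tails}(b).

(b) Let $u$ be the node before $j$ on the path. Extend the path by $\ell/2$ steps without backtracking, and then retrace these steps. This gives $(1-o(1))d^{\ell/2}$ walks, each with one backtrack, and proves the first claim.

For the second claim we may now assume that $\kappa_0(\ell)\ge\kappa(\ell)/2$. Consider the closed walks at $j$ that follow a path of length $(\ell-k_\ell)/2$ avoiding $u$, go around a cycle of length $k_\ell$, and return along the path. We require the cycle to lie in one community and to meet the path only at its end. Each such walk extends the given path without a backtrack, and their mean number is $(1+o(1))\kappa_0(\ell)$. Apply Lemma~\ref{lem:loops}, with $H$ the trace of one of them and $f=\ell/2+2$. The expected number that share an edge with it is at most $n^{o(1)}+d^{o(1)}\kappa_0(\ell)/\nu$. Lemma~\ref{lem:tails}(b) and a union bound over $(j,u,\ell)$ finish the proof.
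\end{proof}

\section{Analysis of spectral clustering for $\theta<\theta_*$}\label{sec:pos}
We prove Theorem~\ref{thm:pos}. Since $1/2<\theta<\theta_*$, we have $\gamma>0$. Take a small $\eps>0$, and let $t$ be the least integer with $\Lambda:=\nu^t/m\ge n^\eps$. Then $d^t=d^{t_0}n^{\eps/(1-\theta)+o(1)}$. Let $s_1$ be the largest integer with $d^{s_1}\le\ab^2d^t$. For $\eps$ small enough,
\begin{equation}\label{eq:s1}
d^t\le n^{1-\eps},\qquad d^{s_1}\le\ab^2d^t\le m^2n^{-\eps},\qquad d^{2s_1}\le n^{1-\eps}m .
\end{equation}
The first two bounds follow from \eqref{eq:two}. If $\chi\ge2/3$, the third follows from the second. Otherwise $\gamma\ge\chi/4$ and $1-\chi\ge\chi/4$, so $\ab^4\lesssim1/K$, and the third follows from the first.

Consider the three numbers $h=\Lambda\nu^{-k/8}$, $k=1,2,3$. The intervals $[h\nu^{-1/20},h\nu^{1/20}]$ are disjoint, and they all lie in an interval whose endpoints have ratio less than $d$. Since $\kappa(\ell+2)=d\kappa(\ell)$, one of them contains no value of $\kappa$. Fix that $h$ and set $b=nh/d^t\ge2$. By \eqref{eq:RW}, $R_{ij}/b=(1+o(1))W_t(i,j)/h$.

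\subsection{Analysis of $M$-matrix}
\begin{prop}\label{prop:structure}
Let $\mathcal S=\{1\le s\le s_1:\kappa(t-s)>h\}$. Then whp
\[
\Big\|M-c\,\Theta\Theta^T-c\sum_{s\in\mathcal S}A^{(s)}\Big\|_{\mathrm F}^2=o(nm).
\]
\end{prop}
\begin{proof}
\emph{Step 1: Exceptional pairs.} Call $(i,j)$ exceptional if one of the following holds.
\begin{enumerate}
\item[(i)] We have $i\sim j$ and $\dist(i,j)\le s_1$.
\item[(ii)] Two distinct paths of length at most $s_1$ join $i$ to $j$.
\item[(iii)] A non-backtracking walk of length at most $s_1$ that is not a path joins $i$ to $j$.
\item[(iv)] The walks of length $t$ from $i$ to $j$ that have a backtrack, a cycle in their trace, and a loop erasure of length at most $s_1$ have total weight more than $1$.
\end{enumerate}
By \eqref{eq:N3}, there are $\lesssim n(\nu^{s_1}+d^{s_1}/K)$ pairs of type (i).

For type (ii), follow each path from the node where they first separate until it meets the other again. The shorter of these two pieces bypasses a segment of the other path that is at least as long, say of length $r$. So $G$ contains a cycle of length at most $2r$, with tails to $i$ and $j$ of total length at most $s_1-r$. By \eqref{eq:Pr}, the expected number of these subgraphs is
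\[
\lesssim\max_{r\le s_1}d^{s_1-r}(d^{2r}+K\nu^{2r})\le d^{2s_1}+Kd^{s_1}.
\]

For types (iii) and (iv), apply Lemma~\ref{lem:ears} with $H$ the loop erasure. The walks have rank at least $1$, and the expected number of paths of length $s$ is at most $nd^s$. So the expected number of pairs of type (iii) is $\lesssim nd^{s_1}/m$. By Markov's inequality, the expected number of type (iv) is
\[
\lesssim\alpha\sum_{s\le s_1}nd^s\Big(\frac{d^{(t-s)/2}}m+\frac{d^{t-s}}n\Big)\lesssim\frac{n\ab^2d^t}m+n .
\]
By \eqref{eq:s1}, whp there are at most $n^{1-\eps/3}m$ exceptional pairs. For $s\le s_1$, \eqref{eq:N1} and the case $\alpha=0$ of \eqref{eq:erase} give $A^{(s)}_{ij}\lesssim1$, because $d^{s_1}\le m^2$. The exceptional pairs therefore contribute $o(nm)$. We show that the other pairs contribute nothing.

\emph{Step 2: Pairs in the same community.} Here $A^{(s)}_{ij}=0$ for $s\le s_1$. Proposition~\ref{prop:lower}(a) gives $W_t(i,j)\ge\Lambda/3\gg h$, so $M_{ij}=c$.

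\emph{Step 3: Pairs in different communities.} For $s>s_1$ we have $F(t-s)=1$. By \eqref{eq:N1} and \eqref{eq:erase}, the walks whose loop erasure is longer than $s_1$ have total weight at most
\begin{equation}\label{eq:long}
n^{o(1)}+d^{o(1)}\sum_{s\le t}d^{o(t-s)}\nu^{s-1}/m\le n^{o(1)}+d^{o(1)}\Lambda/\nu=o(h).
\end{equation}
Thus $M_{ij}=0$ if $\dist(i,j)>s_1$. Otherwise exactly one non-backtracking walk of length at most $s_1$ joins $i$ to $j$, and it is a path $\pi$. Let $s$ be its length, and put $\ell=t-s$. We bound the weight of the walks with loop erasure $\pi$.

For the non-backtracking ones, apply \eqref{eq:loop} to each loop and expand the product. The terms without a factor $\kappa_0$ sum to $n^{o(1)}$. The terms with two or more such factors sum to $\lesssim d^{\ell/2}/m^2$, which is less than $\kappa_0(\ell)$. Consider the terms with one such factor in which the other loops have total length $\ell'$. They sum to at most
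\[
d^{o(1+\ell')}\kappa_0(\ell-\ell')\le d^{o(1+\ell')}\nu^{-\ell'}\kappa_0(\ell).
\]
So the non-backtracking walks contribute at most $n^{o(1)}+d^{o(1)}\kappa_0(\ell)$.

The walks with both a backtrack and a cycle have total weight at most $1$. The traces of the remaining walks are trees. These walks lift to walks between two fixed nodes at distance $s$ in the universal cover of $G$. So $\ell$ is even, and exactly $\ell/2$ steps move away from the target, while the other steps are forced. A step away followed by a step towards the target is a backtrack. Hence, if there is only one backtrack, the steps away are consecutive. The total weight is therefore at most $(\alpha t+\alpha^22^t)(\max_id_i)^{\ell/2}=d^{o(1)}\alpha d^{\ell/2}$.

Altogether, $W_t(i,j)\le o(h)+d^{o(1)}\kappa(\ell)$. If $s\notin\mathcal S$, then $\kappa(\ell)<h\nu^{-1/20}$, so $M_{ij}=0$. If $s\in\mathcal S$, then $\kappa(\ell)>h\nu^{1/20}$, and Proposition~\ref{prop:lower}(b) gives $M_{ij}=c$.
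\end{proof}

\subsection{Bounding the number of misclassified nodes}
\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $D_A$ be the diagonal matrix of degrees. Then $A^{(1)}=A$, $A^{(2)}=A^2-D_A$, and
\[
A^{(s+1)}=AA^{(s)}-(D_A-I)A^{(s-1)}\qquad(s\ge2).
\]
Define $X_s$ by the same recursion, with $A$ replaced by $A-q\J$ and $D_A$ unchanged. Let $s\le s_1$. By \eqref{eq:norm} and induction, $\|X_s\|\le(C\sqrt d)^s\lesssim mn^{-\eps/2}$ for a constant $C$. Also $A^{(s)}-X_s$ has rank at most $2^s\lesssim1$ and norm $\lesssim d^s$. By \eqref{eq:s1}, its squared Frobenius norm is $\lesssim n^{1-\eps}m$.

Proposition~\ref{prop:structure} now gives $M=cm\Pi+X+E$, with $\|X\|=o(m)$ and $\frob E=o(m\sqrt K)$. Among $n\times K$ matrices with orthonormal columns, $V$ maximizes $\frob{MV}$. Hence
\[
cm\frob{\Pi V}\ge\frob{MV}-o(m\sqrt K)\ge\frob{MU}-o(m\sqrt K)\ge(c-o(1))\,m\sqrt K .
\]
So $\ov=1-o(1)$, and Lemma~\ref{lem:kmeans}(a) completes the proof.
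\end{proof}

For the last claim of Remark~\ref{rem:comp}, let $\theta<\chi$. Choose $t$ as above, with $d^t\le n$, and take $h=\Lambda\nu^{-1/8}$. By \eqref{eq:N1} and Proposition~\ref{prop:lower}(a), $N_t(i,j)=o(h)$ for all $i\not\sim j$, and $N_t(i,j)\gg h$ for all distinct $i\sim j$. This gives $M=c(\Theta\Theta^T-I)$.

\section{Analysis of spectral clustering for $\theta>\theta_*$}\label{sec:neg}
We prove Theorem~\ref{thm:neg}. Throughout, $\eta>0$ is a constant that is sufficiently small in terms of $\chi,\theta,\gamma,\eps$. We work on the event that all estimates of Section~\ref{sec:paths} hold, both for the given $\alpha$ and for $\alpha=1$. All variables below are polynomially bounded, so the complement of this event is negligible in every expectation. For $t$ in the window, put $h_t=bd^t/n$ and $g_t=\min\{d^t,n/b\}$. Define
\[
D=\begin{cases}\min\{d^{t_U},n/b\},&h\le1,\\ \ab^2d^{t_L}/h^2,&h>1,\end{cases}
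\qquad D_1=\max_tg_t^2d^{-t}=\max_t\min\{d^t,d^t/h_t^2\}.
\]
The number $D$ will be the order of the number of nonzero entries in a row of $M$. We have $D\lesssim D_1\le n$. If $h\le1$ or $\gamma=0$, then $D_1\lesssim D$. If $h\ge n^\eps$, then $D_1=n/(bh)\le n^{1-\eps}$.

Call the window \emph{short} if $D<n^{\eps/4}$. Under (a), (b) or (c), this can happen only when $h\le n^{-\eps/2}$. In that case $D=d^{t_U}$ and $h_{t_U}\le n^{-\eps/4}$.

\subsection{Support and singular values of $M$}
\begin{lem}\label{lem:support}
Suppose that $h\le1$, or $h\ge n^\eps$, or $\gamma=0$. There is a deterministic integer $r$ with $d^r\lesssim\max\{D,1\}$ such that $M$ is supported on a symmetric set
\[
S=\{(i,j):\dist(i,j)\le r\}\cup S',
\]
where $S'$ has $\lesssim\max\{D,1\}\,n^{-\eta}/m$ elements in each row. For every edge $e$, the $M$-matrix of $G-e$ is also supported on $S$.
\end{lem}
\begin{proof}
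Suppose that the $(i,j)$ entry is nonzero for $G$ or for $G-e$. By \eqref{eq:RW}, $W_t(i,j)\ge(1-o(1))h_t$ for some $t$ in the window. Since $b\ge2$, \eqref{eq:spec} forces $t\le T$. We also have $\delta\le t$, and Proposition~\ref{prop:heat} gives
\begin{equation}\label{eq:surv}
h_t\lesssim1+\nu^{t-\delta'}+\ab d^{(t-\delta)/2}+d^{t-\delta}/n .
\end{equation}
If the last term is the largest, then $d^\delta\lesssim1$. The other three terms are at most $d^{(t-\delta)/2}$. So $d^\delta\lesssim\max\{D_1,1\}$ in all cases. By \eqref{eq:ball}, each row has $\lesssim md^{r-t_0}\le d^rn^{-\eta}/m$ pairs with $\delta\le r<\dist$, because $\theta>1/2$. This proves the lemma when $h\le1$ or $\gamma=0$.

Now let $h\ge n^\eps$. The first term in \eqref{eq:surv} can be dropped. So either $d^\delta\lesssim\max\{D,1\}$, which we treat as before, or $\nu^{\delta'}\lesssim\nu^t/h_t\le\nu^{t_L}/h$. Suppose that some pair is of the second kind. Since $\delta'\ge t_0$,
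\[
\nu^{t_L}/m\gtrsim h\ge\max\{n^\eps,d^{t_L}/n\}.
\]
Hence $t_L\ge t_0$ and $n/d^{t_0}=K\lambda^{t_0}\ge K\lambda^{t_L}\gtrsim1$. As $\theta>\theta_*$, it must be the second inequality in \eqref{eq:two} that fails, so $\ab^2d^{t_0}\ge m^2n^\eta$. By \eqref{eq:ball}, the number of pairs of the second kind in a row is
\[
\lesssim md^{-t_0}\big(\nu^{t_L}/h\big)^{1/(1-\theta)}\le\frac{md^{t_L}}{d^{t_0}h^2}=\frac{mD}{\ab^2d^{t_0}}\le\frac{Dn^{-\eta}}m .\qedhere
\]
\end{proof}

From now on assume (a), (b) or (c), so that $D\ge1$. For a short window we take $r=t_U$ and $S'=\emptyset$. We identify $S$ with its indicator matrix, and write $S_i$ for its $i$-th row. By Lemmas~\ref{lem:balls} and~\ref{lem:support},
\begin{equation}\label{eq:rows}
|S_i|\lesssim D,\qquad\|\Theta^TS_i\|^2\lesssim D+D^2/K .
\end{equation}

\begin{lem}\label{lem:sigma}
There is a deterministic $\sigma\gtrsim\sqrt D$ such that $\sigma_K(M)\ge\sigma$, and such that the diagonal entries of $U^TMU$ are uniformly $o(\sigma)$.
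\end{lem}
\begin{proof}
We first find $s\ge1$ with $d^s\gtrsim D$ such that $M_{ij}\ge1$ whenever $N_s(i,j)\ge1$. If $h\le n^{-\eps/2}$, take the largest $s$ in the window with $h_s\le\log^{-3}n$. For a short window this is $s=t_U$. Otherwise (b) or (c) holds. Let $t$ be the largest element of the window with $h_t\le1$, or $t=t_L$ if there is none. Let $\ell$ be the least even integer with $\ab d^{\ell/2}\ge d^3\max\{h,1\}$, and put $s=t-\ell$. Then $d^s\gtrsim D\ge n^{\eps/4}$. By Proposition~\ref{prop:lower}(b), $N_s(i,j)\ge1$ implies $W_t(i,j)\ge dh_t/5$. In both cases, \eqref{eq:RW} and $w_t\ge\log^{-2}n$ give $M_{ij}\ge1$.

Each node is the start of $(1-o(1))d^s$ paths of length $s$, so $\langle M,\mathcal A^s\rangle\ge(1-o(1))n$. On the other hand, $M_{ij}\le R_{ij}/(2\mathrm e)$ and $|R|\le(1+o(1))n^2$, so $\langle M,\psi\psi^T\rangle\le n/5$. By \eqref{eq:spec},
\[
\frac n2\le\langle M,\mathcal A^s-\psi\psi^T\rangle\le(C_0/\sqrt d)^s\|M\|_* .
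\]
Moreover $\|M\|_*\le\sqrt K\frob M+n\sigma_K(M)$, and $\sqrt K\frob M\lesssim n\sqrt{D/m}$ by \eqref{eq:rows}. Hence
\[
\sigma_K(M)\ge\sigma:=\tfrac14(\sqrt d/C_0)^s\gtrsim\sqrt D .
\]

By \eqref{eq:N3}, the pairs at distance at most $r$ contribute $O((\nu^r+d^r/K)\log n)$ to a diagonal entry of $U^TMU$. The pairs in $S'$ contribute $\lesssim\min\{m,Dn^{-\eta}/m\}\le\sqrt Dn^{-\eta/2}$. We have $d^r/K\lesssim\sqrt D\sqrt n/K$, and $\chi>1/2$. It remains to check that $\nu^r\log n=o(\sigma)$. If the window is not short, this follows from $\nu^r\lesssim D^{1-\theta}$ and $D\ge n^{\eps/4}$. If it is short, then $r=s$ and $(C_0\nu/\sqrt d)^s\log n\to0$.
\end{proof}

\subsection{Bound on the block averages of $M$}
Let $Z=\Theta^TM\Theta=m\,U^TMU$, and let $\Gamma=I-\J/K$ be the centering matrix on $\mathbb R^K$.
\begin{prop}\label{prop:blocks}
Whp, $\frob{\Gamma Z\Gamma}^2=o(Km^2\sigma^2)$.
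\end{prop}
\begin{proof}
\textbf{Case I: $D\le Kn^{-\eta}$.} The diagonal of $Z$ is covered by Lemma~\ref{lem:sigma}. By \eqref{eq:cc} and Lemma~\ref{lem:support}, the squares of the other entries sum to
\[
\lesssim K(mD+m^2D^2/K)+m^2\cdot nDn^{-\eta}/m\lesssim Km^2Dn^{-\eta}.
\]
This settles Case I.

For the rest of the proof let $D>Kn^{-\eta}$. By symmetry, $\E\,\Gamma Z\Gamma=(\E Z_{11}-\E Z_{12})\Gamma$. Lemma~\ref{lem:sigma} gives $\E Z_{11}=o(m\sigma)$, and \eqref{eq:rows} gives $\E Z_{12}\lesssim nD/K^2$, which is also $o(m\sigma)$. Put $\Delta_e=M(G)-M(G-e)$. The Efron--Stein inequality, applied to each entry, gives
\[
\E\frob{\Gamma Z\Gamma-\E\,\Gamma Z\Gamma}^2\le\mathcal V:=\E\sum_{e\in G}\frob{\Gamma\Theta^T\Delta_e\Theta\Gamma}^2 .
\]
Since $Km^2=nm$, it suffices to prove that
\begin{equation}\label{eq:goal}
\mathcal V\lesssim nmDn^{-\eta}.
\end{equation}

\emph{The effect of one edge.} Let $y_a^u$ be column $u$ of $(A/d)^a$. When $e$ is deleted, each term of \eqref{eq:R} whose walk avoids both ends of $e$ is multiplied by $1-2/|A|$. This changes $M_{ij}$ by at most $1/n$. Let $k_t$ be the number of walks of length $t$ from $i$ to $j$ that visit an end of $e$. As a function of $R_{ij}/b$, the entry $M_{ij}$ is $1$-Lipschitz and at most $2\log n$. So, in $G$ as well as in $G-e$, removing these walks changes the entry by $\lesssim\sum_t\min\{1,k_t/h_t\}$. Since $k_t$ is an integer, this is at most $\sum_tg_td^{-t}k_t$. Therefore, entrywise,
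\begin{equation}\label{eq:infl}
\pm\Delta_e\lesssim S\circ\Big(\frac\J n+\sum_{u\in e}\sum_t\sum_{a+a'=t}g_t\,y_a^u(y_{a'}^u)^T\Big).
\end{equation}
The sum has $n^{o(1)}$ terms, so we may bound them separately. Proposition~\ref{prop:heat} with $\alpha=1$, together with \eqref{eq:spec} for $a>T$, gives
\begin{equation}\label{eq:y}
y_a^u\lesssim\frac{\ind}n+\sum_{k=0}^{\min\{a,T\}}d^{-(a+k)/2}\,\ind_{\cB_k(u)} .
\end{equation}
By \eqref{eq:ball} and \eqref{eq:rows}, it follows that
\begin{equation}\label{eq:ynorm}
\begin{gathered}
\|y_a^u\|^2\lesssim d^{-a}+\frac1n,\qquad\|\Theta^Ty_a^u\|^2\lesssim d^{-a}+\frac1K,\\
\|\Theta^T(S_i\circ y_a^u)\|^2\lesssim\Big(d^{-a}+\frac D{n^2}\Big)\Big(1+\frac DK\Big).
\end{gathered}
\end{equation}
For the last bound, apply \eqref{eq:ball} to the terms of \eqref{eq:y} with $d^k\le D$, and \eqref{eq:rows} to the other terms. The term $S/n$ in \eqref{eq:infl} is harmless, since $\frob{\Theta^TS\Theta}^2/n^2\lesssim mD/K$.

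\medskip
\noindent\textbf{Case II: $D>Kn^{-\eta}$ and $D_1\le n^{1-3\eta}$.} For nonnegative vectors $y,y'$, the triangle inequality gives
\[
\frob{\Theta^T(S\circ yy'^T)\Theta}^2\le\|\Theta^Ty\|^2\max_i\|\Theta^T(S_i\circ y')\|^2 .
\]
After transposing, we may assume that $a'\ge t/2$ in \eqref{eq:infl}. Recall that $g_t\le n$ and $g_t^2d^{-t}\le D_1$. By \eqref{eq:ynorm}, each term contributes
\[
\lesssim g_t^2\Big(d^{-a}+\frac1K\Big)\Big(d^{-a'}+\frac D{n^2}\Big)\Big(1+\frac DK\Big)\lesssim\big(D_1+m\sqrt{D_1}+D\big)\frac{n^\eta D}K\lesssim mDn^{-2\eta}.
\]
The last step uses $m\sqrt n\le n^{1-3\eta}$. There are $\lesssim n$ edges, so \eqref{eq:goal} follows.

\medskip
\noindent\textbf{Case III: $D_1>n^{1-3\eta}$.} Here $h<n^\eps$, so (a) or (c) holds, and $D\gtrsim D_1$. It therefore suffices to show that $\mathcal V\lesssim n^{2-4\eta}m$. We first show that each row of $M$ is spread evenly over the communities. With $\phi_i(G)=\|\Gamma\Theta^TM_i\|^2$, the claim is that
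\begin{equation}\label{eq:phi}
\E\,\phi_i\lesssim n^{1-12\eta}m .
\end{equation}
Let $r_1=\lceil12\eta\log_dn\rceil$. Condition on the status of all pairs that have an end within distance $r_1$ of $i$. The remaining pairs are still independent. There are $\lesssim n^{12\eta}$ communities within distance $r_1+1$ of $i$. By symmetry, the coordinates of $\Theta^TM_i$ for all other communities have a common conditional mean $z\le2m\log n$. We use $\phi_i\le\|\Theta^TM_i-z\ind\|^2$. The nearby communities contribute $\lesssim n^{12\eta}m^2$. For the others, apply the Efron--Stein inequality conditionally. Only terms with $a>r_1$ occur in row $i$ of \eqref{eq:infl}, and each node lies on $\lesssim1$ edges. Since $\sum_uy_a^u(i)^2=\|y_a^i\|^2$, \eqref{eq:ynorm} bounds the expected sum of the conditional variances by
\[
\lesssim m+\max_{t,\ a>r_1}g_t^2\Big(d^{-a}+\frac1n\Big)\Big(d^{-(t-a)}+\frac1K\Big)\lesssim n+\frac{n^2d^{-r_1}}K .
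\]
This proves \eqref{eq:phi}.

Now let $r_0=\lceil4\eta\log_dn\rceil$. Let $B_e$ be the set of nodes within distance $r_0$ of the ends of $e$. This set is the same in $G$ and $G-e$, and $|B_e|\lesssim n^{4\eta}$. With $Q$ the coordinate projection onto $B_e$, write
\[
\Delta_e=(I-Q)\Delta_e(I-Q)-Q\Delta_eQ+Q\Delta_e+\Delta_eQ .
\]
We bound $\frob{\Gamma\Theta^T(\cdot)\Theta\Gamma}^2$ for each of the four terms. For the first, only $a,a'>r_0$ occur in \eqref{eq:infl}. By \eqref{eq:ynorm}, these terms contribute
\[
\lesssim g_t^2(d^{-a}+1/K)(d^{-a'}+1/K)\lesssim D_1+n^{2-4\eta}/K\lesssim n^{1-4\eta}m .
\]
The second contributes $\lesssim|B_e|^4\lesssim n^{16\eta}$. By the Cauchy--Schwarz inequality, each of the last two contributes at most
\[
2|B_e|\sum_{i\in B_e}\big(\phi_i(G)+\phi_i(G-e)\big).
\]
For any nonnegative function $\Phi$ of a graph, $\E[A_e\Phi(G-e)]\le2P_e\,\E\Phi(G)$. We apply this with a $\Phi$ that includes the indicator that all degrees are at most $2d$. On that event, $\sum_e(A_e+2P_e)\ind\{i\in B_e\}\lesssim n^{4\eta}$ for each $i$. By \eqref{eq:phi}, the last two terms therefore contribute $\lesssim n^{8\eta}\sum_i\E\phi_i\lesssim n^{2-4\eta}m$ to $\mathcal V$. Adding the first two terms over the $\lesssim n$ edges completes Case III.
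\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
The matrix $Z-\Gamma Z\Gamma$ has rank at most $2$. By Lemma~\ref{lem:sigma} and Proposition~\ref{prop:blocks}, Lemma~\ref{lem:angles} applies whp and gives $\ov\le1/2+o(1)$. The claim about $k$-means is Lemma~\ref{lem:kmeans}(b).
\end{proof}

\appendix
\section{Properties of eigenspaces and $k$-means}\label{app}

\begin{lem}\label{lem:angles}
Let $K\to\infty$ and $\sigma_K=\sigma_K(M)>0$. Suppose that $U^TMU$ is within Frobenius distance $o(\sigma_K\sqrt K)$ of a matrix of rank at most $2$. Then $\ov\le1/2+o(1)$.
\end{lem}
\begin{proof}
By hypothesis, there are $\xi=o(1)$ and $k=o(K)$ such that $\|U^TMx\|\le\xi\sigma_K\|x\|$ on a subspace $\mathcal X$ of codimension $k$ in the column space of $U$. Let $\varphi_1\le\dots\le\varphi_K$ be the principal angles between the column spaces of $U$ and $V$. Let $\mathcal U_a$ be the span of the first $a$ principal vectors in the former, and let $Q=VV^T$.

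Take $a,a'\le K$ with $a+a'=K+k+1$. We claim that $\cos(\varphi_a+\varphi_{a'})\le\xi$. We may assume that both angles are less than $\pi/2$. The requirements $x\in\mathcal X$ and $MQx\in Q\,\mathcal U_{a'}$ impose at most $k+K-a'<a$ linear conditions. So some unit vector $x\in\mathcal U_a$ satisfies them. Choose a unit vector $y\in\mathcal U_{a'}$ such that $Qy$ is a positive multiple of $MQx$. Then
\[
\xi\sigma_K\ge y^TMx\ge\|Qy\|\,\|MQx\|-\sigma_K\|y-Qy\|\,\|x-Qx\|\ge\sigma_K\cos(\varphi_a+\varphi_{a'}),
\]
which proves the claim. It follows that
\[
\cos^2\varphi_a+\cos^2\varphi_{a'}=1+\cos(\varphi_a+\varphi_{a'})\cos(\varphi_a-\varphi_{a'})\le1+\xi .
\]
Summing over $a>k$ gives $K\cdot\ov=\sum_a\cos^2\varphi_a\le k+(1+\xi)K/2$.
\end{proof}

Part (a) below adapts the argument of Lei and Rinaldo \cite{LR}.
\begin{lem}\label{lem:kmeans}
Let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $\ov=1-o(1)$ and $\varrho$ is fixed, then every $\varrho$-approximate solution has $\err=o(1)$.
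\item[(b)] If $\ov\le1/2+o(1)$, then for large $n$ some $3$-approximate solution has $\err\ge1/150$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) There is an orthogonal matrix $O$ with $\frob{V-UO}^2=2K-2\|U^TV\|_*\le2K(1-\ov)=o(K)$. Let $\bar V$ be obtained by replacing each row of $V$ by the center of its group. Then $\frob{\bar V-UO}^2=o(K)$ as well. Call $i$ \emph{accurate} if row $i$ of $\bar V-UO$ has norm less than $(2m)^{-1/2}$. All but $o(n)$ nodes are accurate. Distinct rows of $UO$ are at distance $\sqrt{2/m}$, so no group contains accurate nodes from two communities. All but $o(K)$ communities contain an accurate node, and there are at most $K$ groups. Hence only $o(K)$ communities have accurate nodes in more than one group. After relabeling, the accurate nodes of all other communities are classified correctly.

(b) If the minimum cost is at least $K/3$, then every partition is $3$-approximate, including the partition with a single group. Otherwise, let $\Pi'$ be the projection onto the vectors that are constant on the groups of an optimal partition. Then $\langle\Pi'-\Pi,VV^T\rangle\ge(1/6-o(1))K$, so $\frob{\Pi'-\Pi}^2\ge(1/36-o(1))K$. Match each community $\cC$ to a group $\cC'$ as in the definition of $\err$. By the Cauchy--Schwarz inequality, omitting empty groups,
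\[
\langle\Pi',\Pi\rangle\ge\sum_\cC\frac{|\cC\cap\cC'|^2}{m|\cC'|}\ge K(1-\err)^2 .
\]
Thus $\frob{\Pi'-\Pi}^2\le4K\cdot\err$, and so $\err\ge1/144-o(1)$.
\end{proof}

\end{document}
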